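\documentclass{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\net}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\hold}{\mathcal{A}}
\newcommand{\used}{\mathit{prod}}
\newcommand{\code}{\mathit{code}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\title{A Dichotomy for Vulnerable Social Networks\\ with Multiple Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A social network with multiple products is vulnerable if offering one more product to one agent can lead, by selfish moves, from a Nash equilibrium to a worse one. Apt, Markakis and Simon distinguished four forms of this paradox and proved that the two inevitable forms cannot occur with two products. Raskin and Nikitenkov showed that three products suffice. We prove that the boundary is determined by the graph $H$ that specifies which products may be offered to the same agent, both before and after the addition. Fix $H$ with at least one edge. Three of the four forms, including the inevitable ones, are impossible if $H$ is bipartite, whatever the number of products. If $H$ is not bipartite, deciding the presence of each of them is PSPACE-complete. For the fourth, weakest, form the problem is PSPACE-complete for every such $H$, so already for two products. We also prove that, in the model without self-loops, the strongest form occurs in some network with $n$ agents if and only if $n\ge 9$.
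\end{abstract}

\section{Introduction}

The Braess paradox shows that a new road can slow down every driver. Its cause is congestion: players are harmed by those who make the same choice. Apt, Markakis and Simon \cite{AMS} found that an extra option can also be harmful when players benefit from making the same choice. They worked with the threshold model of product adoption of \cite{AM11} and the associated games of \cite{SA}, and called a network \emph{vulnerable} if giving one agent one more product can move the agents from a Nash equilibrium to a worse one. The deterioration may occur on some ($\exists$) or on every ($\forall$) improvement path, and it may be weak ($w$) or strict for all agents ($s$). This yields four notions, of which $\forall s$ is the strongest and $\exists w$ the weakest.

Theorem~6 of \cite{AMS} states that no network with two products is $\forall w$-vulnerable. That paper asked whether $\forall s$-vulnerable networks exist at all, and left the complexity of detecting the paradoxes to future work. Raskin and Nikitenkov \cite{RN} answered the first question by a construction with three products and at least 32 agents. So the number two in the theorem cannot be increased. (If agents may not abstain, there is an example with four agents \cite{AS13}. We do not consider that variant.)

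We replace the number of products by a finer parameter and classify all four notions in its terms. Let $H$ be a fixed graph on the products, with at least one edge, and require that the products available to any one agent, the added product included, be pairwise adjacent in $H$. A complete graph imposes no restriction, so \cite{AMS} and \cite{RN} deal with a single edge and a triangle, respectively. Our main result is the following classification of the problem of deciding whether a given network is vulnerable.

\begin{center}
\begin{tabular}{c|cc}
 & $H$ bipartite & $H$ not bipartite\\ \hline
$\forall s$, $\forall w$, $\exists s$ & no vulnerable networks & PSPACE-complete\\
$\exists w$ & PSPACE-complete & PSPACE-complete
\end{tabular}
\end{center}

Thus the two-product theorem extends to all bipartite graphs and to $\exists s$-vulnerability. It extends to no other graph and not to $\exists w$-vulnerability, and wherever it fails the paradox is PSPACE-hard to detect. In particular, for unrestricted networks with three products all four problems are PSPACE-complete. We also determine the least number of agents in a $\forall s$-vulnerable network, which is nine.

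Several ideas come from earlier work. The bipartite case uses the monotonicity argument for supermodular games \cite{Top}; a similar reordering of states turns strongly connected Boolean networks without negative cycles into monotone ones \cite{MRRS13}. Scheduling deviations in phases is the method of \cite{AMS}. Pairs of agents that keep a product alive, chains that pass on a signal, and light edges that affect payoffs but not choices all occur in \cite{RN}. Asynchronous threshold networks are known to support general computation \cite{Orp}, and reachability in asynchronous Boolean networks is PSPACE-complete \cite{CHKPT}. Our reductions must in addition control the final payoffs, all initial equilibria and all possible additions. For two products we adapt the simulation by monotone networks due to Melliti, Regnault, Richard and Sen\'e \cite{MRRS16}.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:bip} treats bipartite graphs and Section~\ref{sec:small} the smallest $\forall s$-vulnerable networks. The hardness results are proved in Sections~\ref{sec:odd} and~\ref{sec:two}, and Section~\ref{sec:conc} lists some open questions.

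\section{Preliminaries}
\label{sec:prelim}

\subsection{Strategic games}

Consider a finite game with players $1,\dots,n$ and payoff functions $p_1,\dots,p_n$. A \bfe{profitable deviation} is a change of strategy by one player that strictly increases his payoff. We write $i:t$ if player $i$ changes to $t$. It is a \bfe{best response deviation} if $t$ maximizes his payoff against the strategies of the others. A joint strategy that admits no profitable deviation is a \bfe{Nash equilibrium}. A maximal sequence of profitable (best response) deviations is an \bfe{improvement path} (a \bfe{best response improvement path}).

We write $s>_s s'$ if $p_i(s)>p_i(s')$ for all $i$, and $s>_w s'$ if $p_i(s)\ge p_i(s')$ for all $i$ with at least one strict inequality.

\subsection{Social network games}

A \bfe{network} $\net$ consists of a finite directed graph, a finite set $\mathcal P$ of products, a non-empty set $P(i)\subseteq\mathcal P$ for each node $i$, and thresholds $\theta(i,t)\in(0,1]$ for $t\in P(i)$. The graph has no self-loops. An edge from $j$ to $i$ makes $j$ a \bfe{neighbour} of $i$ and has a weight $w_{ji}\ge0$. The weights entering a node sum to at most $1$. A node without neighbours is a \bfe{source node}.

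In the game $\game(\net)$ each node $i$ either \bfe{holds} a product from $P(i)$ or plays $t_0$, which means abstention and yields the payoff $0$. A source node gets a fixed $c_0>0$ from each of its products. Any other node $i$ with $s_i=t\in P(i)$ gets
\[
p_i(s)=\sum_{j:\ s_j=t} w_{ji}-\theta(i,t),
\]
where $j$ ranges over the neighbours of $i$. We denote by $\hold_t(s)$ the set of holders of $t$ in $s$, and by $\used(s)$ the set of products that have a holder in $s$.

Dividing all weights and thresholds by one positive number changes no comparison between two payoffs of a node. So in the constructions we ignore the upper bounds of $1$.

\subsection{Vulnerability and competition graphs}

An \bfe{expansion} $\net'$ of $\net$ adds one product, with an arbitrary threshold, to the product set of one node, the \bfe{initiator}. Let $s$ be a Nash equilibrium of $\game(\net)$ and let $Y\in\{w,s\}$. The pair $(s,\net')$ is a \bfe{$\exists Y$-witness} (a \bfe{$\forall Y$-witness}) if some (every) improvement path of $\game(\net')$ that starts in $s$ is finite and ends in an $s'$ with $s>_Y s'$. A network is \bfe{$XY$-vulnerable} if it has an $XY$-witness. It is \bfe{$\forall$-fragile} if for some pair $(s,\net')$ all these paths are infinite. These are the notions of \cite{AMS}. In \cite{AS13,RN} the final $s'$ must also be a Nash equilibrium of $\game(\net)$. All witnesses that we construct have this property, so our results hold under both conventions.

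The \bfe{competition graph} of a network has the products as its vertices, two of them being adjacent if some product set contains both. Given a finite simple graph $H$, we call $\net$ \bfe{$XY$-vulnerable over $H$} if it has an $XY$-witness $(s,\net')$ such that the competition graph of $\net'$ is a subgraph of $H$. We define $\forall$-fragility over $H$ in the same way.

The following facts are immediate, since thresholds are positive and payoffs in a Nash equilibrium are non-negative.

\begin{note}\label{note:basic}
Let $s$ be a Nash equilibrium of $\game(\net)$ and let $\net'$ add $t$ to $P(i)$.
\begin{enumerate}[(i)]
\item The only deviation from $s$ that can be profitable in $\game(\net')$ is $i:t$. If it is profitable, as it must be for a witness, then a neighbour of $i$ holds $t$ in $s$.
\item On an improvement path starting in $s$ the source nodes never move, and each best response of any other node is $t_0$ or a product held by one of its neighbours.
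\item If $(s,\net')$ is a $\exists s$-witness, then all payoffs in $s$ are positive and there are no source nodes.
\end{enumerate}
\end{note}

In the decision problems $H$ is fixed. The input is the network alone, with rational weights and thresholds.

\begin{note}\label{note:pspace}
Each of the four forms of vulnerability over $H$, as well as $\forall$-fragility over $H$, can be decided in polynomial space.
\end{note}

\begin{proof}
Let $D$ be a common denominator of the input numbers. The new threshold is only ever compared with multiples of $1/D$, so we may take it to be a multiple of $1/(2D)$. Hence the pairs $(s,\net')$ can be enumerated in polynomial space. For each pair we need to know which equilibria are reachable from $s$ by profitable deviations, and whether a cycle is reachable. These are reachability questions in a graph whose vertices have polynomial length, and by Savitch's theorem they can be answered in polynomial space.
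\end{proof}

\section{Networks over bipartite graphs}
\label{sec:bip}

We begin with the extension of the two-product theorem. Its first part restricts only the products that are actually in use.

\begin{theorem}\label{thm:bip}
Let $s$ be a Nash equilibrium of $\game(\net)$ that is not a Nash equilibrium of $\game(\net')$, where $\net'$ is an expansion of $\net$. Let $H$ be the competition graph of $\net'$.
\begin{enumerate}[(i)]
\item If $\used(s)$ induces a bipartite subgraph of $H$, then every best response improvement path of $\game(\net')$ starting in $s$ has at most $2n$ steps and leaves the initiator strictly better off.
\item If $H$ is bipartite, then $(s,\net')$ is not a $\exists s$-witness.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t$ be the added product. By Note~\ref{note:basic}, $t\in\used(s)$. Split the relevant bipartite graph into independent sets $L\ni t$ and $R$. Each product set of $\net'$ contains at most one product from $L$ and at most one from $R$. Give the \bfe{rank} $1$ to the products in $L$, the rank $0$ to $t_0$, and the rank $-1$ to the products in $R$. Since weights are non-negative, we have:
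\begin{quote}
(M) When other nodes raise their ranks, the payoff a node would get from a product in $L$ does not decrease, and the payoff it would get from a product in $R$ does not increase.
\end{quote}

$(i)$ By Note~\ref{note:basic}(ii) only strategies from $\used(s)\cup\{t_0\}$ occur on the path. We claim that at no point can a node profit by lowering its rank. This holds in $s$, because $s$ is a Nash equilibrium of $\game(\net)$ and $t$ has the highest rank. If it holds at some point, then the next step raises a rank. After that step it holds for the node that moved, which plays a best response, and by (M) for all others. So each node moves at most twice. The first step is the profitable move of the initiator to $t$. Nobody ever leaves $t$, so the initiator keeps his gain.

$(ii)$ Suppose that $(s,\net')$ is a $\exists s$-witness. Then every node holds a product in $s$. Let $U$ be the set of nodes of rank $1$ in $s$. It is non-empty, and it does not contain the initiator, whose only product in $L$ is $t$. All nodes outside $U$ start at the lowest rank. So on any improvement path, as long as no node of $U$ has moved, every rank is at least what it was in $s$. By (M) the nodes of $U$ then play best responses and get at least their payoffs in $s$. Hence they never move and never lose, a contradiction.
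\end{proof}

\begin{corollary}\label{cor:bip}
If $H$ is bipartite, then no network is $\forall s$-, $\forall w$- or $\exists s$-vulnerable over $H$, and none is $\forall$-fragile over $H$. Moreover, with arbitrary product sets, a network in which every Nash equilibrium uses at most two products is neither $\forall w$-vulnerable nor $\forall$-fragile.
\end{corollary}

\section{Smallest vulnerable networks}
\label{sec:small}

In this section the products and the product sets are unrestricted.

\begin{theorem}\label{thm:nine}
A $\forall s$-vulnerable network with $n$ nodes exists if and only if $n\ge9$. For each such $n$, three products and a constant threshold suffice.
\end{theorem}

We first give the network with nine nodes.

\begin{example}[$\forall s$]\label{ex:nine}
The products are $a,b,c$ and all thresholds equal $1$. The underlined products in the table form a Nash equilibrium $s$.
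\begin{center}
\begin{tabular}{c|c|l|c|c|c}
node & products & neighbours (weights) & $p_i(s)$ & $s'_i$ & $p_i(s')$\\ \hline
1 & $\underline a$ & 2 (2), 9 (3) & 1 & $t_0$ & 0\\
2 & $\underline a,c$ & 1 (3), 3 (2), 6 (2) & 2 & $c$ & 1\\
3 & $\underline b,c$ & 4 (3), 2 (2), 5 (2) & 2 & $c$ & 1\\
4 & $\underline b,a$ & 3 (3), 8 (2) & 2 & $t_0$ & 0\\
5 & $\underline c,a$ & 6 (2), 4 (3) & 1 & $t_0$ & 0\\
6 & $\underline c,b$ & 5 (3), 1 (2) & 2 & $t_0$ & 0\\
7 & $\underline a,b$ & 8 (2), 6 (3) & 1 & $t_0$ & 0\\
8 & $\underline a,c$ & 7 (3), 3 (2) & 2 & $c$ & 1\\
9 & $\underline b,c$ & 4 (4), 1 (2), 8 (3) & 3 & $c$ & 2
\end{tabular}
\end{center}
Add $b$ to the product set of node 1. Every improvement path from $s$ begins with
\[
1:b,\quad 2:c^*,\quad 3:c,\quad 4:a^*,\quad 5:a,\quad 6:b^*,\quad 7:b,
\]
where a star means that the node may first pass through $t_0$. At each of these steps the listed node is the only one that does not play a best response. Next only node 8 can move. Once it has left $a$, the remaining moves form an interleaving of the sequences
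\[
8:c^*,\quad 9:c,\quad 1:t_0,\quad 6:t_0,\quad 7:t_0
\qquad\text{and}\qquad 4:t_0,\quad 5:t_0 .
\]
The two do not interfere. Nodes 3, 6 and 9, which are the other nodes influenced by 4 or 5, cannot choose $a$. Node 4 cannot choose $c$, and node 5 cannot choose $b$. So every improvement path ends in the joint strategy $s'$ of the table. It is a Nash equilibrium of both games, and $s>_s s'$. \hfill$\Box$
\end{example}

For the lower bound, fix a $\forall s$-witness $(s,\net')$. Call a joint strategy $x$ \bfe{reachable} if it lies on an improvement path of $\game(\net')$ starting in $s$. Call $t\in\used(s)$ \bfe{intact} in $x$ if $\hold_t(s)\subseteq\hold_t(x)$. In that case each $j\in\hold_t(s)$ has $p_j(x)\ge p_j(s)>0$. By Note~\ref{note:basic}(iii) there are no source nodes, so the sole holder of a product has a negative payoff. In particular $|\hold_t(s)|\ge2$ for $t\in\used(s)$.

\begin{lemma}\label{lem:intact}
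If some product is intact in a reachable $x$, then $x$ is not a Nash equilibrium, and at least three products have two or more holders each in $x$.
\end{lemma}

\begin{proof}
The first claim holds because every reachable equilibrium is strictly worse than $s$ for all nodes. Suppose that the second fails. After letting each sole holder of a product deviate to $t_0$, we may assume that $\used(x)\subseteq\{a,b\}$, with $a$ intact. Give $a,t_0,b$ the ranks $1,0,-1$. By Note~\ref{note:basic}(ii) all best responses below are among these strategies.

First perform best response deviations that raise a rank, for as long as possible. Then $a$ is still intact, and each node has a best response whose rank is at most its current rank. Next perform best response deviations that lower a rank, for as long as possible. These preserve the property just stated: by (M), when another node lowers its rank, a former best response remains at least as good as all strategies of higher rank. So the second phase ends in a Nash equilibrium, in which $a$ cannot be intact.

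Consider the first node of $\hold_a(s)$ that moves in the second phase. It obtains more than in $s$, so it moves to $b$. It stays there and its payoff does not decrease. This contradicts the choice of the witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nine}]
For $n\ge9$ add to Example~\ref{ex:nine} a further $n-9$ nodes, each with the product set $\{a\}$ and one incoming edge, of weight 2, from node 1. They influence nobody, and their payoffs drop from $1$ to $0$.

Suppose now that $n\le8$ and that $(s,\net')$ is a $\forall s$-witness. Let the initiator $i$ hold $a$ in $s$ and receive $b$. Starting in $s$, perform best response deviations to $b$ and profitable deviations to $t_0$ for as long as possible. The first step is $i:b$. By induction, throughout this phase the holders of $b$ play best responses, $b$ only gains holders, and the other products only lose holders. In the outcome $x$ the product $b$ is intact and has at least three holders. No payoff in $x$ is negative, so every product in use has at least two holders.

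By Lemma~\ref{lem:intact} some node $j$ has a best response deviation from $x$. This node does not hold $b$, and it moves to a product $c\in\used(x)\setminus\{b\}$. In the resulting joint strategy $y$ both $b$ and $c$ have at least three holders. By Lemma~\ref{lem:intact} a third product $d$ has at least two. So $n=8$ and these numbers are exactly $3,3,2$.

In particular, only $i$ moved to $b$ in the first phase. It follows that every $e\in\used(s)\setminus\{a\}$ is intact in $x$. Indeed, the first node of $\hold_e(s)$ to move would have had a positive payoff, so it would have moved to $b$. The nodes of $\hold_e(s)$ also play best responses in $x$, because only $b$ has gained holders and the phase has ended. Hence $j\in\hold_a(s)$. Either $j$ still holds $a$ in $x$, or it left $a$ for $t_0$ when $a$ gave it a negative payoff. In both cases $c\neq a$. So $c$ is intact in $y$, and its three holders play best responses in $y$.

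By Lemma~\ref{lem:intact} some node has a profitable deviation from $y$. It is not a holder of $d$, as its move would leave only two products with two or more holders. So it is a holder of $b$. It played a best response in $x$, its payoff has not changed, and only $c$ has gained a holder since then. So its only profitable deviation is to $c$. After this move $b,c,d$ have $2,4,2$ holders, $c$ is intact, and all holders of $c$ play best responses. By Lemma~\ref{lem:intact} a holder of $b$ or $d$ can now deviate. Its move keeps $c$ intact and leaves only two products with two or more holders, which contradicts the same lemma.
\end{proof}

\section{Networks over odd cycles}
\label{sec:odd}

We now show that every odd cycle admits the strongest paradox and makes it hard to detect.

\begin{theorem}\label{thm:odd}
Let $H$ be a graph that is not bipartite and let $XY\in\{\forall s,\forall w,\exists s\}$. Then deciding $XY$-vulnerability over $H$ is PSPACE-complete. This holds even for networks with a constant threshold and at most two products per node.
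\end{theorem}

We reduce from the problem of deciding whether a formula $\Phi=Q_1y_1\cdots Q_my_m\,\varphi$ is true, where $Q_j\in\{\exists,\forall\}$ and $\varphi$ is a conjunction of clauses, each on three distinct variables. This problem is PSPACE-complete \cite{SM}. We first evaluate $\Phi$ by a circuit that leaves no freedom in the order of updates and can return to its initial state. The request and acknowledgement discipline that we use is standard for speed-independent circuits, whose theory goes back to \cite{MB}.

A \bfe{circuit} consists of inputs and gates, each carrying a bit. A \bfe{state} assigns bits to the gates. Every gate has a \bfe{rule}. This is either the negation $\neg h$ of another gate $h$, or a \bfe{positive} rule $\sum_h\lambda_h h\ge b$, with positive integers $\lambda_h$ and $b$. In the latter case $h$ ranges over some inputs and gates, possibly including the gate itself. Positive rules include majority, and they are closed under conjunction and disjunction with a new variable.

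A gate is \bfe{excited} if its bit differs from the value of its rule. A state with no excited gate is \bfe{stable}. For fixed inputs, a \bfe{run} is a finite sequence of states in which each state but the last has \emph{exactly one} excited gate, and the next state results from flipping it. We write $g\up$ and $g\dn$ for the flips of $g$ to $1$ and to $0$.

\begin{lemma}\label{lem:circuit}
Given $\Phi$, one can construct in polynomial time a circuit with a single input $r$, a gate $T$ and a state $\rho$ with the following properties.
\begin{enumerate}[(a)]
\item For $r=0$ the only stable state is $\rho$, and $T=0$ in $\rho$.
\item For $r=1$ a run leads from $\rho$ to a stable state $\eta$. If $\Phi$ is false, $T$ does not flip in it. If $\Phi$ is true, $T$ flips exactly once, in the last step.
\item If $\Phi$ is true, then for $r=0$ a run leads from $\eta$ to $\rho$, and $T$ flips in it exactly once, in the last step.
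\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi_i=Q_{i+1}y_{i+1}\cdots Q_my_m\,\varphi$. For $i=m,\dots,0$ we build a circuit $C_i$ with two output gates $O^0,O^1$. Its inputs are $r$ and the \emph{rails} $u_j^0,u_j^1$ for $j\le i$. For $\alpha\in\{0,1\}^i$, the rails are \emph{below} $\alpha$ if $u_j^{1-\alpha_j}=0$ for all $j$. They \emph{show} $\alpha$ if moreover $u_j^{\alpha_j}=1$ for all $j$. We ensure the following for all $\alpha$.
\begin{enumerate}[(A)]
\item For $r=0$ there is exactly one stable state $\rho_i$. It does not depend on the rails, and both outputs are $0$ in it.
\item If $r=1$ and the rails show $\alpha$, a run leads from $\rho_i$ to a state $\eta_i(\alpha)$. Its last step is $O^{\Phi_i(\alpha)}\up$, and no other step flips an output. The state $\eta_i(\alpha)$ is stable for $r=1$ and any rails below $\alpha$.
\item If $r=0$ and the rails are below $\alpha$, a run leads from $\eta_i(\alpha)$ to $\rho_i$. Its last step is $O^{\Phi_i(\alpha)}\dn$, and no other step flips an output.
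\end{enumerate}
The lemma then follows with the circuit $C_0$ and $T=O^1$.

\medskip\noindent\emph{The circuit $C_m$.}
Let $\varphi$ have $l$ clauses. Each literal has one rail that makes it true and one that makes it false. For the $j$th clause let $\sigma_j$ be the disjunction of its three rails of the first kind, and $\tau_j$ the conjunction of its three rails of the second kind. Write $A_0$ for $r$. The gates and their rules are
\[
A_j:=A_{j-1}\wedge(A_j\vee\sigma_j),\qquad
B_j:=A_{j-1}\wedge(B_j\vee\tau_j)\qquad(1\le j\le l),
\]
together with $O^1:=A_l$ and $O^0:=B_1\vee\dots\vee B_l$.

Property (A) holds with the all-zero state. If $\alpha$ satisfies $\varphi$, the run in (B) raises $A_1,\dots,A_l,O^1$. If $j$ is the first false clause, it raises $A_1,\dots,A_{j-1},B_j,O^0$. Lowering rails afterwards excites nothing, since the rules are positive and each raised gate other than an output occurs in its own rule. The run in (C) lowers the same gates in the same order.

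\medskip\noindent\emph{From $C_i$ to $C_{i-1}$.}
Put $\beta=1$ if $Q_i=\exists$ and $\beta=0$ otherwise. Then $\Phi_{i-1}(\alpha)$ equals $\beta$ if $\Phi_i(\alpha,0)=\beta$, and equals $\Phi_i(\alpha,1)$ otherwise. Rename the input $r$ of $C_i$ to $q$, and its outputs $O^\beta,O^{1-\beta}$ to $d,e$. Introduce a new input $r$, turn $q,u_i^0,u_i^1$ into gates, and add four more gates:
\[
\begin{array}{lll}
u_i^0:=r\wedge\bar x, & u_i^1:=\neg z, & q:=u_i^0\vee u_i^1,\\[2pt]
x:=r\wedge(e\vee x), & \bar x:=\neg x, & z:=\bar x\vee(e\wedge z),\\[2pt]
\multicolumn{3}{l}{e':=\mathrm{majority}(e,u_i^1,e').}
\end{array}
\]
The outputs $O^\beta,O^{1-\beta}$ of $C_{i-1}$ are $d,e'$.

For (A), stability with $r=0$ forces in turn $x=0$, $\bar x=z=1$, $u_i^0=u_i^1=q=0$, the state $\rho_i$ of $C_i$, and $e'=0$. This state is stable.

Write $[0]$ and $[1]$ for the runs (B) of $C_i$ with $(\alpha,0)$ and $(\alpha,1)$, and $[\mathrm{back}]$ for its run (C). The run in (B) begins with $u_i^0\up,\ q\up,\ [0]$. If $[0]$ ends with $d\up$, the state is stable and we are done. Otherwise $[0]$ ends with $e\up$, and the run continues with
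\[
x\up,\ \bar x\dn,\ u_i^0\dn,\ q\dn,\ [\mathrm{back}],\ z\dn,\ u_i^1\up,\ q\up,\ [1].
\]
It stops here if $[1]$ ends with $d\up$, and after one more step $e'\up$ if $[1]$ ends with $e\up$.

The run in (C) is $u_i^0\dn,\ q\dn,\ [\mathrm{back}]$ if $[0]$ ended with $d\up$. Otherwise it is
\[
x\dn,\ \bar x\up,\ z\up,\ u_i^1\dn,\ q\dn,\ [\mathrm{back}],
\]
followed by $e'\dn$ if $e'=1$.

To see that these sequences are runs, note that the seven new rules read $C_i$ only through $e$, which flips only in the last step of a bracket. Inspection of these rules shows that none of the new gates is excited during a bracket, and that only the next listed one is excited outside the brackets. Outside the brackets $C_i$ is stable by (A) and (B): either $q=0$ and it is in $\rho_i$, or $q=1$ and it is in some $\eta_i(\alpha,\gamma)$ with rails below $(\alpha,\gamma)$. Finally, the new gates do not read the rails $u_j^0,u_j^1$ with $j<i$, so the stability claim in (B) is inherited from $C_i$.
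\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
By Note~\ref{note:pspace} only hardness remains. Let $t_1,\dots,t_k$ be an odd cycle of $H$. For $j>k$ put $t_j=t_{j-k}$. We turn the circuit of Lemma~\ref{lem:circuit} into a network in which all thresholds are $1$. For each of the $k$ products there is an \bfe{anchor}, a node with only that product. For now assume that the anchors hold their products.

\medskip\noindent\emph{Switches.}
A \bfe{switch} is a node whose product set $\{t,t'\}$ is an edge of the cycle. It is meant to obey an instruction of the form
\[
\text{hold $t$ if }\sum_{h\text{ holds }t}\lambda_h\ge b,\text{ and hold $t'$ otherwise}.
\]
Each node $h$ in the instruction is either another switch with the same product set (first kind) or a node with $t'\notin P(h)$ (second kind). The edge from $h$ has weight $\lambda_h$ for the first kind and $2\lambda_h$ for the second. The edge from the anchor of $t$ has weight $K+\sum_{h\text{ of the first kind}}\lambda_h$, and the edge from the anchor of $t'$ has weight $K+2b-1$. When all switches hold products, the payoff from $t$ minus the payoff from $t'$ is the odd integer
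\[
2\Bigl(\sum_{h\text{ holds }t}\lambda_h-b\Bigr)+1 .
\]
Below we add one more edge, of weight $1/2$, which cannot change the sign. Choose $K$ so that $K-1$ exceeds the total weight entering any switch from non-anchors. Then each of its two products gives a switch more than $t_0$ does, and more than any third product could. So a switch that holds a product has a profitable deviation exactly when it violates its instruction, and this deviation is unique.

A \bfe{line} is a sequence of switches $v_1,v_2,\dots$ with $P(v_j)=\{t_j,t_{j+1}\}$, where for $j\ge2$ the instruction of $v_j$ is to hold $t_j$ iff $v_{j-1}$ holds $t_j$. Here $v_{j-1}$ is of the second kind, because $k\ge3$. Read $t_j$ at $v_j$ as the bit $1$, and $t_{j+1}$ as $0$. Then every switch negates its predecessor. As $k$ is odd, $v_{k+1}$ has the product set of $v_1$ and negates it.

\medskip\noindent\emph{The circuit.}
Represent $r$ and each gate $g$ by a switch of the same name, with $t_1$ standing for $1$ and $t_2$ for $0$. If $g$ has a positive rule, an auxiliary switch with the products $t_1,t_2$ follows this rule, and $g$ copies the auxiliary switch. This avoids self-loops. If $g$ has the rule $\neg h$, we use a fresh line with $v_1=h$ and $v_{k+1}=g$.

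In both cases the gate becomes a chain of switches. Only its first member reads gates or $r$, and only its last member $g$ is read from outside. If the later members obey their instructions, the first one violates its instruction exactly when the gate is excited. The members then move one after another. So when no node outside the chains can move, the improvement paths follow the runs of the circuit.

\medskip\noindent\emph{Fuses.}
Take one more line $v_1=T,v_2,\dots,v_{3k}$. For each even $j$ with $2\le j\le 3k+1$ add a \bfe{fuse}, which consists of two nodes $f_j,f'_j$ with the product set $\{t_j\}$. The node $f_j$ has edges of weight $2/3$ from $v_{j-1}$ and from $f'_j$. The node $f'_j$ has an edge of weight $2$ from $f_j$. For even $j<3k$ change the instruction of $v_j$: it holds $t_j$ iff $v_{j-1}$ or $f'_j$ holds $t_j$. The instruction of $r$ is to hold $t_1$ iff $f'_{3k+1}$ holds $t_{3k+1}=t_1$.

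Define the joint strategy $s$ as follows. The anchors and the fuses hold their products, $r$ holds $t_2$, the gates are in the state $\rho$, and all switches other than $r$ obey their instructions. In particular, for each even $j$ the node $v_{j-1}$ of the last line holds $t_j$. Since $k$ is odd, each of the $k$ products is the product of some fuse. Give every switch a \bfe{bonus edge} of weight $1/2$ from one node $f_j$ that holds the same product in $s$.

\medskip\noindent\emph{The two networks.}
In $\net'_w$ the anchors are source nodes. In $\net'_s$ each anchor has a twin with the same single product. The two are joined by edges of weight $2$ in both directions, and each gets a bonus edge as above. In both networks the anchors never move once they, and their twins if any, hold their products. Let $\net_w$ and $\net_s$ result from deleting $t_1$ from $P(r)$. Then $s$ is a Nash equilibrium of $\game(\net_w)$ and, with the twins holding their products, of $\game(\net_s)$. The theorem follows from the next two claims, where $Y\in\{w,s\}$.

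\medskip\noindent\emph{If $\Phi$ is true, then $(s,\net'_Y)$ is a $\forall Y$-witness.}
There is exactly one improvement path from $s$. First $r$ moves to $t_1$, and the circuit performs the run (b). In its last step $v_1=T$ leaves $t_2$. For $j=2,4,\dots,3k-1$ the departure of $v_{j-1}$ from $t_j$ triggers
\[
f_j:t_0,\quad f'_j:t_0,\quad v_j:t_{j+1},\quad v_{j+1}:t_{j+1},
\]
and with the last move $v_{j+1}$ leaves $t_{j+2}$. Then $f_{3k+1}$ and $f'_{3k+1}$ move to $t_0$, and $r$ returns to $t_2$. The circuit performs the run (c), after which $v_2,\dots,v_{3k}$ return in this order to their strategies in $s$. No fuse recovers, since $f_j$ would get $2/3-1<0$.

The final joint strategy differs from $s$ only in that the fuses play $t_0$. It is a Nash equilibrium of both games. The fuse nodes have lost their positive payoffs, and every other node, except for the source nodes of $\net_w$, has lost its bonus of $1/2$.

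\medskip\noindent\emph{If $\Phi$ is false, then $\net_Y$ has no $\exists Y$-witness, with any expansion.}
Suppose that $\tilde s$ is the initial equilibrium of such a witness. The anchors and their twins hold their products in $\tilde s$. For $Y=w$ this is because they are source nodes, and for $Y=s$ it follows from Note~\ref{note:basic}(iii). So $r$ holds $t_2$ and all other switches obey their instructions. By Lemma~\ref{lem:circuit}(a) the gates are in the state $\rho$. Then $T$ holds $t_2$, which determines the last line whatever the fuses do. Thus $\tilde s$ agrees with $s$ outside the fuses.

By the choice of $K$, no switch profits from a third product. The neighbours of an anchor, a twin or a fuse node hold its own product or play $t_0$. So the expansion must add $t_1$ to $r$, with a threshold that makes $r:t_1$ profitable. After this move the circuit performs the run (b), in which $T$ does not flip, and the path ends. No neighbour of $r$ has moved. So $r$ is strictly better off, a contradiction.
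\end{proof}

The same construction also settles inevitable instability.

\begin{corollary}
If $H$ is not bipartite, then deciding $\forall$-fragility over $H$ is PSPACE-complete.
\end{corollary}

\begin{proof}
In $\net'_w$ remove the fuses and $v_2,\dots,v_{3k}$, and let $r$ negate $T$ by means of a line. Again delete $t_1$ from $P(r)$. As above, there is now a unique Nash equilibrium, and only the addition of $t_1$ to $r$ can upset it. If $\Phi$ is true, then with the threshold $1$ the runs (b) and (c) alternate forever. If $\Phi$ is false, then for any threshold the path is empty or ends after the run (b).
\end{proof}

\section{Networks with two products}
\label{sec:two}

Corollary~\ref{cor:bip} does not cover $\exists w$-vulnerability. On an arbitrary improvement path a node can exchange a negative payoff for a less negative one, and such moves need not respect the ranks. This is enough to make the problem as hard as in the general case.

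\begin{theorem}\label{thm:two}
For every graph $H$ with at least one edge, deciding $\exists w$-vulnerability over $H$ is PSPACE-complete. In particular, this holds for networks with two products.
\end{theorem}

\begin{proof}
Membership is Note~\ref{note:pspace}. Let $t_1,t_2$ be adjacent in $H$. Take the circuit of Lemma~\ref{lem:circuit}, substitute $r=1$ in its rules, and let $N\ge2$ be the number of its gates. Following the idea of \cite{MRRS16}, we encode its states by $N$-element subsets of a set of $2N$ nodes.

\medskip\noindent\emph{The network.}
The \bfe{core} has two nodes $g^0,g^1$ for each gate $g$, both with the product set $\{t_1\}$. A core node is \emph{on} if it holds $t_1$ and \emph{off} otherwise. We identify a joint strategy of the core with the set of nodes that are on. For a state $x$ let $\code(x)=\{g^{x_g}\mid g\text{ a gate}\}$, and put $I=\code(\rho)$. There are six further nodes.
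\begin{center}
\begin{tabular}{c|c|l|c|c}
node & products & neighbours (weights) & $\theta(\cdot,t_1)$ & $\theta(\cdot,t_2)$\\ \hline
1 & $t_2$ & none & & 1\\
2 & $t_2$ & 1 (2), 6 (3) & & 1\\
3 & $t_1,t_2$ & 2 (3) & 4 & 2\\
4 & $t_1,t_2$ & $T^1$ (3) & 2 & 1\\
5 & $t_1,t_2$ & 6 (2), 4 (3) & 1 & 1\\
6 & $t_1$ & 5 (2) & 1 &
\end{tabular}
\end{center}

For a core node $v=g^\beta$ consider the following condition on the other core nodes:
\begin{quote}
$g^{1-\beta}$ is off, or the rule of $g$ evaluates to $\beta$ when $g$ has the value $1-\beta$ and each other gate $h$ has the value $1$ iff $h^1$ is on.
\end{quote}
There is an affine function $\ell_v$ of the indicators of the other core nodes, with integer coefficients and odd values, that is positive exactly when this condition holds. Indeed, the second alternative is expressed by $\pm(2\sum_h\lambda_hh-2b+1)$ or $\pm(1-2h)$. To this we add a large even multiple of one minus the indicator of $g^{1-\beta}$.

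Let $M$ exceed, for each $v$, the sum of the absolute values of the coefficients of $\ell_v$, the constant term included. Let $n_v$ be the number of core nodes other than $v$ that are on. Choose the weights within the core and the thresholds so that the payoff of $v$ from $t_1$ is
\[
M(n_v-N)+\ell_v .
\]
By the choice of $M$ these weights and thresholds are positive. The payoff is positive if $n_v>N$, is negative if $n_v<N$, and has the sign of $\ell_v$ if $n_v=N$. Finally, add an edge of weight $M(N+1)$ from node 3 to each node of $I$.

\medskip\noindent\emph{The moves of the core.}
When node 3 does not hold $t_1$, the profitable deviations in the core are as follows.
\begin{enumerate}[(1)]
\item If fewer than $N$ nodes are on, all of them can switch off and no node can switch on. If at least $N+2$ are on, no node can switch off.
\item In $\code(x)$ every node that is on can switch off. A node $g^\beta$ that is off can switch on iff $g$ is excited in $x$.
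\item Let $x,x'$ be consecutive states of a run. In $\code(x)\cup\code(x')$ every node that is off can switch on. Exactly one node can switch off, and its move leads to $\code(x')$.
\end{enumerate}
Only the last statement needs an argument. Let $g$ flip from $1-\beta$ to $\beta$. The nodes that are on have $n_v=N$. Those belonging to gates other than $g$ satisfy the first alternative of their conditions. With the other gates as in $x$, the rule of $g$ gives $\beta$ for $g=1-\beta$. It is weakly increasing in $g$, so it also gives $\beta$ for $g=\beta$. Hence the condition holds for $g^\beta$ and fails for $g^{1-\beta}$.

When node 3 holds $t_1$, the only difference is that the nodes of $I$ can always switch on and cannot switch off.

\medskip\noindent\emph{Suppose that $\Phi$ is true.}
Let $s$ be the Nash equilibrium in which nodes 1, 2, 3 hold $t_2$, nodes 5, 6 hold $t_1$, and all others play $t_0$. Add $t_1$ to node 2 with the threshold $1$. Perform $2:t_1$ and $3:t_1$, switch on $I$, and perform $3:t_0$. By (2) and (3) the core can follow the run (b) to $\code(\eta)$, which contains $T^1$. Perform $4:t_1$ and switch off the whole core, which is possible by (2) and (1). Finish with
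\[
4:t_2,\quad 5:t_2,\quad 6:t_0,\quad 4:t_0,\quad 5:t_0,\quad 2:t_2,\quad 3:t_2 .
\]
All these deviations are profitable; in particular $3:t_1$ and $4:t_2$ raise a payoff from $-2$ to $-1$. The outcome is a Nash equilibrium of both games. The payoffs of nodes 5 and 6 have dropped from $1$ to $0$, and all others are as in $s$. So we have a $\exists w$-witness.

\medskip\noindent\emph{Suppose that $\Phi$ is false.}
Assume that a $\exists w$-witness exists. Let $\tilde s$ be its initial equilibrium, and fix an improvement path leading to a weakly worse equilibrium. In $\tilde s$ nodes 1, 2, 3 hold $t_2$. No other node does, since $t_2$ always gives node 4 the payoff $-1$, and node 5 can get support for $t_2$ only from node 4. The core is entirely off or entirely on. Otherwise some node could switch off, if at most $N$ are on, or switch on, if more than $N$ are on. By Note~\ref{note:basic}(i) there are two cases.

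\emph{Case 1: $t_2$ is added to a node of $I$.} Nodes 1, 2, 3 never move. So the improved payoff from $t_2$ remains available to the initiator, and he is strictly better off in the final equilibrium. This is a contradiction.

\emph{Case 2: $t_1$ is added to node 2.} Then node 6, and hence node 5, holds $t_1$ in $\tilde s$. Node 6 must move at some point, as otherwise node 2 keeps his gain. Consider the part of the path before the first move of node 5 or 6. That move can only be $5:t_2$, made while node 4 holds $t_2$. Node 4 can first adopt $t_2$ only from $t_1$ and only when $T^1$ is off. It can have come to hold $t_1$ only if $T^1$ was on earlier, possibly in $\tilde s$. So $T^1$ switches off in the considered part of the path. We show that this is impossible.

If the core is entirely on in $\tilde s$, then no core node ever switches off. So let it be entirely off. In the considered part node 2 holds $t_1$ after the first step. The payoffs of node 3 from $t_2,t_1,t_0$ are then $-2,-1,0$, so node 3 holds $t_1$ during at most one interval. Until the core equals $I$, only nodes of $I$ can switch on, and only during this interval. Since $T^1\notin I$, the core must reach $I$ during the interval.

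For the rest of the interval all nodes of $I$ stay on, so the edges from node 3 enable no further move. Hence from $I$ onwards the core makes only moves that are also possible without these edges. By (2) and (3) it passes through the codes of the states of the run (b) and the unions of consecutive codes, until the number of nodes that are on falls to $N-1$ or rises to $N+2$. None of these codes contains $T^1$, because $\Phi$ is false. By (1), after a fall no node switches on, and after a rise no node switches off. In either case $T^1$ never switches off, a contradiction.
\end{proof}

\section{Conclusions}
\label{sec:conc}

Corollary~\ref{cor:bip} and Theorems~\ref{thm:odd} and~\ref{thm:two} determine, for every fixed competition graph with an edge and each of the four forms of vulnerability, whether the paradox can occur and how hard it is to detect. Two products exclude the inevitable paradox because they cannot form an odd cycle. By Theorem~\ref{thm:nine}, nine agents are necessary and sufficient for its strongest form.

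We have considered only additions of products. The corresponding classification for removals, that is, for the inefficient and unsafe networks of \cite{AMS}, is not addressed here. It must look different, since $\forall s$-inefficient networks with two products exist \cite{AMS}. Our reductions also rely on one-directional influence, and we do not know the complexity of vulnerability when the weights are symmetric.

\end{document}
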